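\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,eurosym}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Optimal Energy-Efficiency Subsidies with Hidden Wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a household retrofits its home depends on its wealth, which a subsidy programme cannot observe. This article studies the resulting design problem in the consumption--investment model of Britto, Oliveira and Kleinebrahm (2026). Agents have Stone--Geary preferences, differ only in wealth and income, and trade unobserved in a complete market. The planner commits to any voluntary mechanism based on messages, retrofit dates and public events, and minimises damages plus a linear fiscal cost. For general stochastic prices and incomes, every mechanism in which agents can randomise is matched by one anonymous posted subsidy. No agent's utility changes. The planner loses nothing if damages are proportional to the fuel price, and at most an explicit amount otherwise. With proportional damages, risk aversion of at least two, and curvature and distributional conditions, we characterise the optimum over all mechanisms and show that a posted subsidy attains it. In the original constant-coefficient market, further explicit conditions yield three regimes with closed-form boundaries: no subsidy; a grant that falls to zero as retrofits accumulate; and contracts to retrofit in market downturns. In that market, such contracts can lower the present value of damages without paying anything to free-riders.
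\end{abstract}

\section{Introduction}

At least since \citet{Joskow1992}, evaluations of energy-efficiency programmes have stressed that much of the money goes to \emph{free-riders}, who would have invested anyway \citep[cf.][]{Boomhower2014}. \citet{Britto2026} give this problem a dynamic foundation. Their agent consumes, holds a portfolio, and retrofits when wealth reaches a threshold. Using an approximation to the agent's strategy, they compute the best constant subsidy rate for an agent of known wealth. The rate is negative for those who would invest at once and, in their case study, falls with wealth. They conclude that support should be tailored to the household and revised as conditions change.

That prescription needs information which the planner lacks. The relevant wealth includes future earnings, and a rich agent can claim to be poor, postpone the retrofit, and undo the timing of any payment in the financial market. We ask what the best policy is under these conditions, allowing menus, forward contracts and state-contingent payments. Throughout, markets are complete, agents differ only in wealth and income, payments cannot depend on fuel use, and the planner commits. There are three main results, none of which approximates the agent's behaviour.

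First, a single posted subsidy suffices (Theorem~\ref{thm:posted}). Energy prices, incomes, retrofit costs and asset returns may follow general, possibly non-Markovian, processes. Any mechanism in which agents can randomise can be replaced by one payment schedule, common to all, that gives every agent the same utility. The replacement costs the planner nothing when damages are proportional to the fuel price. For other damage processes we bound the loss.

Second, we solve the planner's problem over all voluntary mechanisms, for proportional damages and under curvature and regularity conditions (Theorem~\ref{thm:opt}). Because of the wealth effect, the planner's cost is not jointly convex in an agent's utility and its slope. An inequality in logarithmic variables nevertheless shows that the first-order conditions determine a unique global optimum. A posted subsidy attains it, even if the planner could prevent randomisation.

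Third, in the market of \citeauthor{Britto2026} and under explicit conditions on the parameters and the wealth distribution, the optimum falls into one of three regimes (Theorem~\ref{thm:regimes}). With low damages, no mechanism improves on doing nothing. With intermediate damages, a range which may be empty, the optimum is a grant that depends only on the share of homes already retrofitted. It pays the most to the rich and nothing to the poorest, reversing the full-information prescription. With high damages, every agent who waits retrofits at a record \emph{low} of the market, whereas without policy they would do so at a record high. The reason is that aggregate risk lets the planner buy energy savings without conceding any information rent (Proposition~\ref{prop:free}).

The closest earlier work concerns agents without wealth effects. \citet{Board2007}, \citet{Broer2013} and \citet{Arve2023} screen such agents through the timing of investment, and \citet{Kruse2015} implement stopping rules by posted prices. \citet{Dumitrescu2026} reduce the design of a universal subsidy for heterogeneous risk-neutral producers to an ordered stopping problem, using the representation of \citet{Bank2004}. Our payment schedule borrows from this literature the idea of keeping the marginal adopter indifferent. \citet{Pavlis2026} obtains declining subsidies with a cut-off for risk-neutral producers of known type, and \citet{Rayal2024} optimise constant subsidy rates for cost-minimising households. In all of these models, money received leaves the agent's valuation of the investment unchanged. Here it raises both that valuation and fuel demand, and it can make gambling attractive.

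The article also draws on static screening. The treatment of type-dependent outside options follows \citet{Jullien2000}, and \citet{Kang2024,Kang2026} study when intervention improves on a private market with quasi-linear preferences. \citet{McCann2019} give conditions under which non-quasi-linear screening is a concave programme in the agents' utilities; our argument does not need this property. That hidden risk-taking forces concave payoffs is familiar from \citet{Barron2020}, and targeting through restrictions on recipients goes back to \citet{Nichols1982}.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:solution} states the results. Section~\ref{sec:case} evaluates them for a German single-family home, and Section~\ref{sec:concl} discusses their limits. All proofs are in Appendix~\ref{app}.

\section{The model}\label{sec:model}

\subsection{The agent's decision problem}

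We work on a filtered probability space satisfying the usual conditions. The initial $\sigma$-algebra carries a uniform random variable $\Upsilon$, a public lottery. All processes are progressively measurable, and stopping times may be infinite. The market is complete, with state-price deflator $\Lambda_t>0$. The fuel price is $P_t>0$ and labour income is $Y_t\ge0$.

The agent consumes a numeraire $x_t$ and an energy service $s_t=\eta_tc_t$, where $c_t$ is fuel. Efficiency $\eta_t$ equals $\eta>0$ before the retrofit time $\tau$ and $\wt\eta>\eta$ from then on. After $\tau$ the agent pays the flow $\rho K_t\ge0$. If subsidies have market value $m$, the agent maximises
\begin{equation}\label{eq:utility}
\E\int_0^\infty \me^{-\delta t}\,\frac{\big((x_t-\ul x)^{1-\beta}(s_t-\ul s)^\beta\big)^{1-\gamma}}{1-\gamma}\diff t
\end{equation}
subject to
\begin{equation}\label{eq:budget}
\E\int_0^\infty\Lambda_t\big(x_t+P_tc_t+\rho K_t\mathbf 1_{\{t\ge\tau\}}-Y_t\big)\diff t\le w+m .
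\end{equation}
Here $w$ is initial wealth, $\delta>0$ includes the hazard rate, $\beta\in(0,1)$, $\gamma>1$, and $\ul x,\ul s>0$ are subsistence levels. Constraint \eqref{eq:budget} is the static form of the wealth equation when the agent may borrow against future income \citep{Cox1989}. Write
\[
q:=1-1/\gamma,\qquad \Delta:=1/\eta-1/\wt\eta,\qquad b:=1-(\eta/\wt\eta)^{\beta q},\qquad \ol k:=(\wt\eta/\eta)^\beta .
\]
The agent's \emph{disposable capital} and the \emph{subsistence net present value} of retrofitting at $\tau$ are
\[
z:=w+\E\int_0^\infty\Lambda_t(Y_t-\ul x-\ul sP_t/\eta)\diff t,\qquad
\Theta(\tau):=\E\int_\tau^\infty\Lambda_t\vartheta_t\diff t,
\]
where $\vartheta_t:=\ul s\Delta P_t-\rho K_t$. Wealth and the income process are private information, and enter only through $z$. In the population, $z$ has a positive $C^1$ density $f$ on $[z_L,z_H]\subset(0,\infty)$, with survival function $\ol F$. All other parameters are common and known.

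\subsection{Welfare implications}

As in \citet{Britto2026}, let $Q_t$ be fuel consumption less its level in the counterfactual with neither retrofit nor subsidy. \emph{Backfire} means $Q_t>0$ after the retrofit. The change in social cost is
\[
V_{\rm sc}:=\E\int_0^\infty\Lambda_t\chi_tP_tQ_t\diff t ,
\]
where $\chi_t\ge0$ is marginal damage per euro of fuel. Any damage criterion that is linear in fuel has this form, since a different social discount factor can be absorbed into $\chi_t$. Damages are \emph{proportional} if $\chi$ is a constant. We assume throughout that
\[
\E\int_0^\infty\Big[\Lambda_t\big(1+Y_t+\rho K_t+(1+\chi_t)P_t\big)+(1+\chi_t)\,\me^{-\delta t/\gamma}(\Lambda_tP_t^\beta)^q\Big]\diff t<\infty .
\]

\subsection{Design of a subsidy policy}

The planner commits to rules and payments that depend on the agent's messages, the retrofit date and public events. Consumption and portfolios are not observed. Each strategy of the agent then produces a retrofit time and a payment stream, and by \eqref{eq:budget} only the market value of that stream matters.

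We therefore define a \emph{plan} as a pair $(\tau,m)$ and a \emph{mechanism} as any set of plans. An \emph{outcome} assigns to each $z$, measurably, a best plan in the set, with finite utility. Ties are thus resolved by the planner. \emph{Laissez-faire} is the set of all plans $(\tau,0)$, and an outcome is \emph{voluntary} if no agent is worse off than under laissez-faire. Over voluntary outcomes, the planner minimises
\begin{equation}\label{eq:J}
J:=\int_{z_L}^{z_H}\big(V_{\rm sc}(z)+\xi\,m(z)\big)f(z)\diff z ,
\end{equation}
where $\xi\ge1$ is the marginal cost of public funds. As in the subsidy problem of \citet{Britto2026}, private gains receive no weight. We depart from their criterion by dropping its quadratic fiscal term and valuing payments at market prices.

A \emph{posted subsidy} pays a sum $m_0$ to all who enrol at time zero, and a flow $\mu_t$ to every enrolled home that has been retrofitted, where $\E\int_0^\infty\Lambda_t|\mu_t|\diff t<\infty$. Either payment may be negative. Agents report nothing and choose $\tau$ freely. The flow can equally be capitalised into a single payment at $\tau$.

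\section{The solution}\label{sec:solution}

\subsection{The agent's optimal strategies}

Let $a_t$ be the multiple of $\me^{-\delta t/\gamma}(\Lambda_tP_t^\beta)^q$ for which $\E\int_0^\infty a_t\diff t=1$. For a plan $(\tau,m)$ and an agent $z$, define
\begin{equation}\label{eq:defs}
\begin{gathered}
g:=\E\int_\tau^\infty a_t\diff t,\qquad k:=(1-bg)^{-1/q}\in[1,\ol k],\qquad T:=m+\Theta(\tau),\\
n:=z+T,\qquad u:=kn,\qquad \zeta:=\frac{n}{1-bg}=uk^{-1/\gamma}.
\end{gathered}
\end{equation}
We call $g\in[0,1]$ the \emph{coverage} of $\tau$. The following is an application of the martingale method, used in a similar way for retirement by \citet{Farhi2007}.

\begin{prop}\label{prop:agent}
A plan gives finite utility if and only if $n>0$. It then gives the same utility as having disposable capital $u$ and never retrofitting. Optimal spending above subsistence is $\zeta a_t(1-b\mathbf 1_{\{t\ge\tau\}})/\Lambda_t$, of which the share $\beta$ goes on fuel. With $j_t:=\Lambda_t(\xi\vartheta_t+\chi_t\ul s\Delta P_t)$,
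\begin{equation}\label{eq:cost}
V_{\rm sc}+\xi m=\xi(n-z)+\beta(\zeta-z)\,\E\int_0^\infty\chi_ta_t\diff t-\E\int_\tau^\infty(j_t+\beta b\zeta\chi_ta_t)\diff t .
\end{equation}
\end{prop}

Thus $n$ is the money left for discretionary spending, $k$ is the factor by which the retrofit raises its worth, and $u-z$ is the equivalent variation. The marginal utility of wealth is proportional to $\zeta^{-\gamma}$. In an outcome, the quantities \eqref{eq:defs} are functions of $z$. A subscript $0$ on them refers to laissez-faire.

A mechanism is \emph{closed under mixing} if its set of pairs $(g,T)$ is convex. By Lyapunov's convexity theorem, this holds whenever the agent may let the choice of strategy depend on $\Upsilon$. In particular, it holds for laissez-faire and for every posted subsidy.

\begin{lem}\label{lem:ic}
\leavevmode
\begin{enumerate}
\item In every outcome, $u$ is convex and $k(z)$ is a subgradient at $z$.
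\item If the mechanism is closed under mixing, then $\zeta$ is non-decreasing.
\item If $\zeta$ is non-decreasing, then $k$ and $\zeta$ are Lipschitz, with $0\le n(\log k)'\le\gamma$ and $\zeta'\le1/(1-b)$ almost everywhere. Moreover, for all $z$ and $\wh z$,
\begin{equation}\label{eq:super}
T(\wh z)+\tfrac bq\,\zeta(z)\,g(\wh z)\le T(z)+\tfrac bq\,\zeta(z)\,g(z).
\end{equation}
\end{enumerate}
\end{lem}

Part (i) gives $(u-u_0)'=k-k_0$. Hence, in any mechanism that delays nobody's retrofit, the gain from the policy is non-decreasing in wealth.

\subsection{Posted subsidies}

\begin{thm}\label{thm:posted}
\leavevmode
\begin{enumerate}
\item Take an outcome with cost $J$ in which $\zeta$ is non-decreasing, such as any outcome of a mechanism closed under mixing. Some posted subsidy has an outcome that gives every agent the same utility, has retrofit times almost surely non-increasing in $z$, and costs at most
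\begin{equation}\label{eq:bound}
J+\frac{\beta b}{1-b}\,\Big(\min_{z^\circ}\int|z-z^\circ|f(z)\diff z\Big)\Big(\min_{\chi^\circ\in\R}\E\int_0^\infty|\chi_t-\chi^\circ|\,a_t\diff t\Big).
\end{equation}
\item With proportional damages the second term vanishes, and a posted subsidy attains the minimum of $J$ over voluntary outcomes of mechanisms closed under mixing.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:ic}(ii), no posted subsidy can produce an outcome in which $\zeta$ fails to be monotone. Since utilities are preserved, part (i) also applies to a planner who adds any function of the agents' utilities to \eqref{eq:J}. The schedule, given in \eqref{eq:flow}, offsets the running subsistence gain $\vartheta_t$ and charges for the marginal adopter's comfort gain. It therefore specifies in advance how support responds to prices and market conditions.

\subsection{Optimal subsidy policy}

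From here on, damages are proportional with $\chi>0$. Put $\wh\xi:=\xi+\beta\chi$ and
\[
C(v):=-\wh\xi^{-1}\sup\Big\{\E\int_\tau^\infty j_t\diff t\ :\ k(\tau)=v\Big\},\qquad v\in[1,\ol k].
\]
By \eqref{eq:cost}, every outcome satisfies
\begin{equation}\label{eq:reduced}
J\ge\wh\xi\int\Big(\frac uk+C(k)-z\Big)f\diff z,
\end{equation}
with equality exactly when almost every agent's retrofit time attains the supremum. With $\Theta^+:=\sup_\tau\Theta(\tau)\ge0$, we use two conditions.
\begin{itemize}
\item[(A1)] The function $\wh C(\ell):=C(\me^\ell)$ is convex on $[0,\log\ol k]$.
\item[(A2)] $\gamma\ge2$, and $-2f/(\ol k\,\ol F)\le f'/f\le\gamma/(z+\Theta^+)$ on $[z_L,z_H)$.
\end{itemize}
Condition (A1) is verified for the constant-coefficient market below. Up to the factor $\ol k$, the lower bound in (A2) says that the virtual value $z-\ol F/f$ is non-decreasing.

Consider the following system for a Lipschitz function $u$, with $k=u'$, and a finite measure $\nu\ge0$ on $[z_L,z_H]$:
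\begin{align}
&u\ge u_0,\qquad u=u_0\ \text{on the support of }\nu,\qquad \nu([z_L,z_H])=\int f/k\diff z,\label{eq:s1}\\
&p(z):=\int_z^{z_H}f/k\diff z-\nu((z,z_H])\ge0,\label{eq:s2}\\
&k(z)=\operatorname*{arg\,min}_{1\le v\le\ol k}\Big[\frac{u(z)}v+C(v)+\frac{p(z)}{f(z)}\,v\Big]\quad\text{for almost every }z.\label{eq:s3}
\end{align}

\begin{thm}\label{thm:opt}
Assume proportional damages, (A1) and (A2). The system \eqref{eq:s1}--\eqref{eq:s3} has a solution, and all solutions share the same $u$. The minimum of $J$ over voluntary outcomes of all mechanisms, closed under mixing or not, is attained by a posted subsidy. Every minimiser has the utility profile $u$.
\end{thm}

The first two terms in \eqref{eq:s3} are the cost of delivering utility $u(z)$ to an agent of known wealth. The third is the rent that greater coverage for this agent hands to richer ones. The measure $\nu$ is carried by the agents who gain nothing from the policy.

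\subsection{Aggregate behaviour in the benchmark market}

The \emph{benchmark market} is that of \citet{Britto2026}. The quantities $P$ and $K$ are constant, the filtration is generated by $\Upsilon$ and an independent Brownian motion $B$, and $\Lambda_t=\exp(-(r+\kappa^2/2)t-\kappa B_t)$ with $r,\kappa>0$. Define\footnote{The constant $\varphi$ is their spending rate, with the sign of the interest-rate term in their formula corrected.}
\[
X_t:=(\me^{\delta t}\Lambda_t)^{-1/\gamma},\qquad \varphi:=\frac\delta\gamma+q\Big(r+\frac{\kappa^2}{2\gamma}\Big),\qquad \Sigma:=\frac{\ul s\Delta P}r,\qquad\theta:=\Sigma-\frac{\rho K}r .
\]
The index $X$ starts at one and rises with the stock market. It is the growth factor of discretionary spending in the absence of a retrofit. Let $\tau_y$ be the first time that $X$ hits $y$, and let $\alpha>1$ and $\alpha_-<0$ be the roots of
\[
\tfrac12(\kappa/\gamma)^2\alpha(\alpha-1)+(r-\varphi)\alpha-r=0 .
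\]
We take $\theta<0$, as otherwise all agents retrofit at once. Under laissez-faire, agents with
\[
z\ge z^*:=n^*+|\theta|,\qquad\text{where}\quad n^*:=\frac{q\alpha(1-b)}{(\alpha-1)b}\,|\theta|,
\]
retrofit at once. This is the threshold of \citeauthor{Britto2026}. The others retrofit when $X$ rises to a level $y_0(z)>1$. We assume $z_L<z^*<z_H$.

\begin{prop}\label{prop:free}
In the benchmark market with $\theta<0$, some posted subsidy has the following outcome. Every agent obtains exactly the laissez-faire utility. Agents with $z\ge z^*$ retrofit at once and have $m=0$. An agent with $z<z^*$ retrofits when $X$ first falls to $y=y_0(z)^{-(\alpha-1)/(1-\alpha_-)}$, and has
\[
m=|\theta|\big(y^{-\alpha_-}-y_0(z)^{-\alpha}\big)>0 .
\]
Relative to laissez-faire, this agent's $V_{\rm sc}$ falls by $\chi\Sigma m/|\theta|$.
\end{prop}

A rich agent is drawn to a poorer agent's plan only through its coverage. Coverage weights states by discretionary spending, which is low in downturns, whereas subsistence fuel savings are the same in all states. Moving retrofits into downturns therefore buys more savings, in market value, for the same coverage.

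The optimal regime is determined by two numbers,
\[
\omega:=\frac{\chi(\beta+\Sigma/|\theta|)}{\xi+\beta\chi},\qquad \mathcal H:=\frac{n^*f(z^*)}{\ol F(z^*)} .
\]
The first increases with damages. The second compares the density of agents at the threshold with the mass of free-riders above it. We need one further condition.
\begin{itemize}
\item[(A3)] The number $\ol\varepsilon:=\frac{(\alpha-1)b}{q(1-\alpha b)}$ lies in $(0,1)$; the function $z^{\psi}f/\ol F$ is non-decreasing, where $\psi:=\frac{1-\ol\varepsilon}{1+\ol\varepsilon}$; and $\ol k\,z_Lf(z_L)\le1$.
\end{itemize}
The first part holds when $\beta$ is small. The second is weaker than a monotone hazard rate, and the third asks for a thin lower tail.

\begin{thm}\label{thm:regimes}
Consider the benchmark market with proportional damages, $\theta<0$ and $z_L<z^*<z_H$, and assume (A2) and (A3). Then (A1) holds. For $\omega\ne1$, the optimal outcome over all voluntary mechanisms is unique up to null sets, and is as follows.
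\begin{enumerate}
\item If $\omega<1$ and $\omega\mathcal H\le1$, it is laissez-faire.
\item If $\omega<1$ and $\omega\mathcal H>1$, there are $z_L<z_1<z_2<z^*$ with these properties. Agents below $z_1$ receive nothing and behave as under laissez-faire. Agents in $(z_1,z_2)$ retrofit when $X$ rises to a level $y(z)\in(1,y_0(z))$. Agents above $z_2$ retrofit at once. The outcome is implemented by a grant $M(\max_{t\le\tau}X_t)$ paid at the retrofit, where $0\le M<|\theta|$. Expressed in terms of the share of adopters $S_t$, the grant decreases continuously and strictly from $S_0=\ol F(z_2)$, and is zero once $S_t\ge\ol F(z_1)$.
\item If $\omega>1$, it is strictly better than laissez-faire. Each agent retrofits when $X$ first reaches a level $y(z)\in(0,1]$, which is non-decreasing in $z$.
\end{enumerate}
In each case $Q_t<0$ on every path after the retrofit, so backfire never occurs.
\end{thm}

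In Case (ii), the planner needs no enrolment and no data on the applicant, since the grant can be read off the count of completed retrofits. Every free-rider receives the largest grant, and no mechanism does better. Case (iii) requires binding enrolment, because agents must be kept from retrofitting in booms.

\section{Case study}\label{sec:case}

We use the German single-family home of \citet{Britto2026}. Its parameters are $r=0.025$, $\kappa=0.225$, $\delta=0.05$, $\gamma=4$, $\beta=0.007$, $\wt\eta/\eta=5$ and $\xi=2.12$, with $\theta=-16.2$ and $\Sigma=175.8$ thousand euros. Gas costs \euro0.21 per kWh and emits $0.24$ kg per kWh. These values give $b\approx0.0084$, $\alpha\approx9.60$, $\ol\varepsilon\approx0.105$, $\psi\approx0.81$ and $n^*/z^*\approx0.99$.

For illustration, let $z$ be lognormal with median $z^*$ and logarithmic standard deviation $0.6$, truncated at three standard deviations. Half of the agents then retrofit at once without support. This distribution satisfies (A2) and (A3), and $\mathcal H\approx1.32$. Table~\ref{tab} lists the regimes for a constant carbon price.

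\begin{table}[ht]
\centering
\caption{Optimal policy by carbon price; boundaries are rounded.}\label{tab}
\begin{tabular}{lll}
\toprule
Carbon price (\euro/t) & Condition & Optimal policy\\
\midrule
below 130 & $\omega\le1/\mathcal H$ & no subsidy\\
130 to 171 & $1/\mathcal H<\omega<1$ & declining grant\\
above 171 & $\omega>1$ & retrofit at once or in a downturn\\
\bottomrule
\end{tabular}
\end{table}

At the reference price of \euro45/t used by \citeauthor{Britto2026}, we have $\omega\approx0.26$. Among distributions satisfying (A2) and (A3), a programme is then worthwhile only if $\mathcal H$ exceeds about $3.8$.

Their own damage criterion uses a social discount rate and is not proportional. With the damage process replaced by its mean, it gives $\E\int_0^\infty\chi_ta_t\diff t\approx0.073$ at \euro45/t. The loss in \eqref{eq:bound} is then below \euro5 per household for each million euros of mean absolute deviation in disposable capital.

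\section{Conclusions \& outlook}\label{sec:concl}

Under the stated conditions, hidden wealth does not call for an elaborate programme, since one posted schedule does as well as any system of reports and contracts. It does change what the programme should pay. In the benchmark market, the progressive subsidy found under full information gives way to no subsidy, a regressive grant with a sunset, or a commitment to retrofit in downturns.

The results have clear limits. Theorem~\ref{thm:posted} covers general price processes, but we have verified (A1) only in the benchmark market. The regime boundaries belong to a planner who gives no weight to private gains. The advantage of retrofitting in downturns is a gain in market value, which need not mean lower expected physical emissions. Borrowing constraints, uninsurable income and private information about the dwelling would each break the reduction in Proposition~\ref{prop:agent} to a one-dimensional type and two plan attributes, and remain open.

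\appendix
\section{Mathematical proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:agent}]
Let $E_t$ be spending above subsistence, so that \eqref{eq:budget} reads $\E\int\Lambda E\diff t\le n$. Finite utility requires $n>0$. At each date it is optimal to spend $\beta E_t$ on fuel. Utility is then a fixed positive multiple of $I/(1-\gamma)$, where
\[
I:=\E\int_0^\infty\me^{-\delta t}\big(E_t(\eta_t/P_t)^\beta\big)^{1-\gamma}\diff t .
\]
H\"older's inequality gives
\[
\E\int_0^\infty\me^{-\delta t/\gamma}\big(\Lambda_t(P_t/\eta_t)^\beta\big)^q\diff t\le I^{1/\gamma}n^q .
\]
The integrand on the left is a fixed multiple of $a_t(1-b\mathbf 1_{\{t\ge\tau\}})$. Equality holds exactly when $\Lambda E$ is proportional to it and the budget binds, which yields the stated spending rule. The minimal $I$ is a fixed multiple of $(1-bg)^\gamma n^{1-\gamma}=u^{1-\gamma}$. The counterfactual has $u=\zeta=z$, so
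\begin{equation}\label{eq:Q}
Q_t=-\ul s\Delta\mathbf 1_{\{t\ge\tau\}}+\frac{\beta a_t}{\Lambda_tP_t}\big(\zeta(1-b\mathbf 1_{\{t\ge\tau\}})-z\big).
\end{equation}
Together with $m=n-z-\Theta(\tau)$, this gives \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ic}]
We first record a \emph{linear criterion}. Fix $z$ and a plan with attributes $(g,T)$ and $n>0$. The plan is optimal for $z$ if every plan $(\wh g,\wh T)$ of the mechanism satisfies
\begin{equation}\label{eq:L}
\wh T+\tfrac bq\zeta\,\wh g\le T+\tfrac bq\zeta\,g .
\end{equation}
Indeed, with $R:=(1-b\wh g)/(1-bg)$, inequality \eqref{eq:L} says $\wh n\le n(1+(R-1)/q)$. Bernoulli's inequality gives $\wh n\le nR^{1/q}$, that is, $\wh u\le u$. For a mechanism closed under mixing, \eqref{eq:L} is also necessary: differentiate $\log u$ along the segment from $(g,T)$ to $(\wh g,\wh T)$.

(i) The function $u$ is the maximum of the affine functions $z\mapsto k(z+T)$.

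(ii) Let $z<\wh z$, so that $g(z)\le g(\wh z)$ by (i). If the inequality is strict, adding \eqref{eq:L} for the two agents gives $\zeta(z)\le\zeta(\wh z)$. Otherwise the two agents have the same $T$, and the same conclusion follows from \eqref{eq:defs}.

(iii) Put $\ell:=\log k$. Both $\ell$ and $\log\zeta=\log u-\ell/\gamma$ are non-decreasing, and $(\log u)'=1/n$ is bounded. Hence both are Lipschitz, with $0\le n\ell'\le\gamma$ and $\zeta'\le\zeta/n\le1/(1-b)$. From $n=u/k$ we get
\begin{equation}\label{eq:nprime}
n'=1-n\ell',\qquad T'=-n\ell'=-\tfrac bq\zeta g' .
\end{equation}
Integrating the second identity, and using the monotonicity of $\zeta$ and $g$, gives \eqref{eq:super}.
\end{proof}

The next lemma rests on a lattice argument in the style of \citet{Topkis1978}.

\begin{lem}\label{lem:chain}
Let $\iota$ be a process with $\E\int_0^\infty|\iota_t|\diff t<\infty$, and let $\Pi_\iota(g)$ be the supremum of $\E\int_\tau^\infty\iota_t\diff t$ over stopping times of coverage $g$. It is attained by stopping times $\sigma(g)$, $g\in[0,1]$, such that $\sigma(\wh g)\le\sigma(g)$ almost surely whenever $\wh g\ge g$. The function $\Pi_\iota$ is concave and continuous.
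\end{lem}

\begin{proof}
For $\lambda\in\R$, let $I_\lambda(\tau):=\E\int_\tau^\infty(\iota+\lambda a)\diff t$, with supremum $\Phi(\lambda)$. This functional is continuous under almost sure convergence, and
\[
I_\lambda(\tau\vee\wh\tau)+I_\lambda(\tau\wedge\wh\tau)=I_\lambda(\tau)+I_\lambda(\wh\tau).
\]
If each $\tau^i$ is within $2^{-i}$ of the supremum, then $\sup_{l\ge i}\tau^l$ is within $2^{1-i}$ of it. Thus $\limsup_i\tau^i$ is a maximiser.

We also have a \emph{comparison principle}. Suppose $\tau$ is a maximiser for one integrand and $\wh\tau$ for a strictly larger one. Over the set $\{\tau\le t<\wh\tau\}$, the first integrand has non-negative integral and the second has non-positive integral. The set is therefore null, and $\wh\tau\le\tau$ almost surely.

The coverage of a maximiser of $I_\lambda$ is a subgradient of the convex function $\Phi$. Monotone limits in $\lambda$ thus give maximisers $\tau_\lambda^-\ge\tau_\lambda^+$ with coverages $\Phi'(\lambda-)$ and $\Phi'(\lambda+)$. Since $\Phi(\lambda)-\max(\lambda,0)$ is bounded, each $g\in(0,1)$ lies in $\partial\Phi(\lambda)$ for some smallest $\lambda$. Let $\sigma(g)$ equal $\tau_\lambda^+$ on $\{\Upsilon\le y\}$ and $\tau_\lambda^-$ elsewhere, where $y\in[0,1]$ is the smallest number that yields coverage $g$. This again maximises $I_\lambda$, since its value and that of the opposite splice sum to $2\Phi(\lambda)$. Put $\sigma(0)=\infty$ and $\sigma(1)=0$.

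The family is ordered and attains $\Pi_\iota$. On $(0,1)$ we have $\Pi_\iota(g)=\min_\lambda(\Phi(\lambda)-\lambda g)$, which is concave. Continuity at the endpoints holds because $|\iota|\diff t\diff\mathbb P$ is a finite measure, absolutely continuous with respect to $a\diff t\diff\mathbb P$.
\end{proof}

Taking $\iota=\Lambda\vartheta$ shows that laissez-faire has an optimal plan for every $z>0$. By Lemma~\ref{lem:ic}, applied on compact subintervals of $(0,\infty)$, the function $u_0\ge z$ is $C^1$, and $k_0=u_0'$ and $\zeta_0$ are non-decreasing and locally Lipschitz. Taking $\iota=j$ shows that $C$ is continuous.

\begin{proof}[Proof of Theorem~\ref{thm:posted}]
(i) Let $z^\circ$ and $\chi^\circ$ attain the minima in \eqref{eq:bound}. Apply Lemma~\ref{lem:chain} to $\iota=j+\beta b\zeta(z^\circ)\chi a$, and set
\[
\Gamma_t:=\inf\{g\in\mathbb Q\cap[0,1]:\sigma(g)\le t\}.
\]
Let $\mathbb M$ be the probability measure $a_t\diff t\diff\mathbb P$. Up to null sets, $\{\Gamma<g\}\subset\{t\ge\sigma(g)\}\subset\{\Gamma\le g\}$, and the middle set has measure $g$. Hence $\Gamma$ is uniform under $\mathbb M$, and the three sets coincide almost everywhere. Define
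\[
\ol T(g):=\min_z\big[T(z)-\tfrac bq\zeta(z)(g-g(z))\big].
\]
This function is concave and Lipschitz, and $\ol T(g(z))=T(z)$ by \eqref{eq:super}. With $\ol T'$ its right derivative, post
\begin{equation}\label{eq:flow}
m_0:=\ol T(0),\qquad \mu_t:=\frac{a_t}{\Lambda_t}\,\ol T'(\Gamma_t)-\vartheta_t .
\end{equation}
A stopping time $\tau$ of coverage $g$ now yields
\[
m+\Theta(\tau)=\ol T(0)+\int_{\{t\ge\tau\}}\ol T'(\Gamma)\diff\mathbb M\le\ol T(0)+\int_{\{\Gamma\le g\}}\ol T'(\Gamma)\diff\mathbb M=\ol T(g),
\]
because $\ol T'$ is non-increasing and the two sets have equal measure. Equality holds for $\sigma(g)$. By the definition of $\ol T$ and the criterion \eqref{eq:L}, the time $\sigma(g(z))$ is optimal for agent $z$. All quantities in \eqref{eq:defs} are unchanged.

Let $\tau$ be this agent's original retrofit time and $\sigma=\sigma(g(z))$. By \eqref{eq:cost} and the optimality of $\sigma$ for $\iota$, the cost of the agent rises by at most
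\[
\beta b\big(\zeta(z)-\zeta(z^\circ)\big)\int\chi\,\big(\mathbf 1_{\{t\ge\tau\}}-\mathbf 1_{\{t\ge\sigma\}}\big)\diff\mathbb M .
\]
The two coverages agree, so $\chi$ may be replaced by $\chi-\chi^\circ$. The Lipschitz bound on $\zeta$ then gives \eqref{eq:bound}.

(ii) Let $u\ge u_0$ be convex and $C^1$, with $k=u'\in[1,\ol k]$. Define $g$ and $T$ from $u$ and $k$ by \eqref{eq:defs}, and offer the plans with attributes $(g(z),T(z))$ and the times $\sigma(g(z))$ for $\iota=j$. An agent $z$ who takes the plan of $\wh z$ obtains $u(\wh z)+k(\wh z)(z-\wh z)\le u(z)$. So $u$ arises from a voluntary outcome with equality in \eqref{eq:reduced}.

By (i) and Lemma~\ref{lem:ic}, it remains to minimise the right side of \eqref{eq:reduced} over such $u$ with $\zeta$ non-decreasing. Along a minimising sequence $u$ is bounded, and $0\le(\log k)'\le\gamma\ol k/z_L$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$. The limit is feasible, and it is optimal since $C$ is continuous.
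\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We show that a solution of the system is a unique global optimum, that one exists, and that it can be posted. Write $\ell:=\log k$, $n:=u/k$ and $h:=kp/f$, and extend $\wh C$ by $+\infty$. Under (A1) and \eqref{eq:s2}, condition \eqref{eq:s3} is equivalent to
\begin{equation}\label{eq:foc}
n-h\in\partial\wh C(\ell).
\end{equation}
If $\nu$ has the mass in \eqref{eq:s1}, Fubini's theorem gives, for Lipschitz $\phi$,
\begin{equation}\label{eq:parts}
\int\phi\,\frac fk\diff z-\int\phi\diff\nu=\int\phi'p\diff z .
\end{equation}

\emph{(a) Verification and uniqueness.} Let $(u,\nu)$ solve the system. Let $\wt u\ge u_0$ be Lipschitz, with $\wt k=\wt u'\in[1,\ol k]$ and $\wt n=\wt u/\wt k$. Put $d:=\log(\wt u/u)$ and $\varrho:=\log(\wt n/n)$. By \eqref{eq:foc},
\[
C(\wt k)-C(k)\ge(n-h)(d-\varrho).
\]
Since $(ud)'=k(d+\me^{-\varrho}-1)$, identity \eqref{eq:parts} with $\phi=ud$ gives
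\[
\int(n-h)\,d\,f\diff z=\int ud\diff\nu+\int h(\me^{-\varrho}-1)f\diff z .
\]
Combining the two displays,
\begin{multline}\label{eq:key}
\int\big(\wt n+C(\wt k)-n-C(k)\big)f\diff z\\
\ge\int\Big(n(\me^{\varrho}-1-\varrho)+h(\me^{-\varrho}-1+\varrho)\Big)f\diff z+\int ud\diff\nu .
\end{multline}
Every term on the right is non-negative, because $h\ge0$ and $\wt u\ge u_0=u$ on the support of $\nu$. If all vanish, then $\varrho=0$ almost everywhere, so $d'=1/\wt n-1/n=0$. As $\nu\ne0$, this forces $d=0$. Thus $u$ is the unique minimiser of the right side of \eqref{eq:reduced} in a class that contains the profile of every voluntary outcome.

\emph{(b) Existence.} Let $L(u,v):=u/v+C(v)$. It is strictly convex in $\log v$, so it has a unique minimiser $k^\sharp(u)\in[1,\ol k]$, which is continuous in $u$. We claim that
\begin{equation}\label{eq:sharp}
k^\sharp(u_0(z))\ge k_0(z).
\end{equation}
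At fixed $u$, the derivative of $u/k$ with respect to $g$ is $-\frac bq\zeta$. Since $\Pi_j$ is concave, the time from Lemma~\ref{lem:chain} that corresponds to $k^\sharp$ maximises $\E\int_\tau^\infty(j+\wh\xi\frac bq\zeta^\sharp a)\diff t$, where $\zeta^\sharp:=u_0(k^\sharp)^{-1/\gamma}$. By \eqref{eq:L}, the laissez-faire time maximises $\E\int_\tau^\infty\xi(\Lambda\vartheta+\frac bq\zeta_0a)\diff t$. If $k^\sharp<k_0$, then $\zeta^\sharp>\zeta_0$ and the first integrand is strictly larger. The comparison principle then gives $k^\sharp\ge k_0$, a contradiction.

For $v\in[1,\ol k+1]$, define $L^\flat(u,v):=L(u,v\wedge k^\sharp(u))$, which is the minimum of $L(u,\cdot)$ over $[1,v\wedge\ol k]$. It is continuous. It is also convex and non-increasing in $\log v$, hence convex in $v$. Minimise $\int L^\flat(u,u')f\diff z$ over $u\ge u_0$ with $1\le u'\le\ol k+1$. A minimising sequence is bounded, so a subsequence converges uniformly, with weakly convergent derivatives. By convexity in $v$, the limit $u$ is a minimiser. Put $k:=u'\wedge k^\sharp(u)$.

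For feasible $\wt u$ and $\lambda\in(0,1)$, let $u_\lambda:=u+\lambda(\wt u-u)$. Then
\[
L^\flat(u_\lambda,u_\lambda')\le(1-\lambda)L^\flat(u,u')+\lambda L^\flat(u,\wt u')+\frac{\lambda(\wt u-u)}{u_\lambda'\wedge k^\sharp(u)} .
\]
Integrate, use the minimality of $u$, divide by $\lambda$ and let $\lambda\downarrow0$. This shows that $u$ also minimises the convex functional $\wt u\mapsto\int(\wt u/k+L^\flat(u,\wt u'))f\diff z$ over the same set.

The function $u+1$ satisfies the constraint $\wt u\ge u_0$ strictly in $C[z_L,z_H]$. For a convex problem with a strictly feasible point, the multiplier theorem \citep[Sect.~8.3, Thm.~1]{Luenberger1969} gives a measure $\nu\ge0$, carried by the \emph{contact set} $\{u=u_0\}$, such that $u$ minimises the functional less $\int\wt u\diff\nu$ subject only to the slope bounds. Adding constants to $\wt u$ gives the mass in \eqref{eq:s1}. Define $p$ as in \eqref{eq:s2}. By \eqref{eq:parts}, for almost every $z$,
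\begin{equation}\label{eq:point}
u'(z)\ \text{minimises}\ fL^\flat(u,v)+pv\ \text{over}\ v\in[1,\ol k+1].
\end{equation}

Suppose $p(z^\circ)<0$. As $p$ is right-continuous, there is a maximal interval $[z^\circ,\wh z)$ on which $p<0$. There $u'=\ol k+1>k_0$, so $(z^\circ,\wh z]$ contains no contact point and $p(\wh z)<p(z^\circ)<0$. This contradicts maximality if $\wh z<z_H$, and contradicts $p(z_H)=0$ otherwise. Hence $p\ge0$.

Off the contact set, $p$ is locally strictly decreasing and so almost everywhere positive. There \eqref{eq:point} gives $u'\le k^\sharp(u)$. Almost everywhere on the contact set, $u'=k_0\le k^\sharp(u)$ by \eqref{eq:sharp}. Thus $u'=k$. Since $L\ge L^\flat$ with equality at $k$, condition \eqref{eq:s3} follows from \eqref{eq:point}.

\emph{(c) Implementation.} Define $k$ at every $z<z_H$ by \eqref{eq:s3}, and at $z_H$ by its left limit. The objective in \eqref{eq:s3} is strongly convex in $\log v$. So $k$ is a locally Lipschitz function of $(u,p/f)$, non-increasing in $p/f$. The function $p$ jumps only upwards and only at contact points, so $k$ jumps only downwards and only there. At an interior contact point, however, $u\ge u_0$ forces $k(z-)\le k_0(z)\le k(z+)$. Hence $k$ is continuous, and it equals $k_0$ at interior contact points.

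On an open interval without contact points, $p'=-f/k$ and $\ell$ is locally Lipschitz. Differentiating $n$ and $h$ gives, almost everywhere,
\begin{equation}\label{eq:ode}
(n-h)'+(n+h)\ell'=2+hf'/f .
\end{equation}
The right side is non-negative by (A2), as $0\le h\le\ol k\,\ol F/f$. By \eqref{eq:foc} and the monotonicity of $\partial\wh C$, the two terms on the left cannot have opposite signs. Therefore
\begin{equation}\label{eq:slope}
0\le(n+h)\ell'\le2+hf'/f .
\end{equation}
So $k$ is non-decreasing on these intervals. As it is continuous and agrees with the non-decreasing $k_0$ at interior contact points, it is non-decreasing throughout.

Since $p(z)=\nu([z_L,z])-\int_{z_L}^zf/k\ge0$, the point $z_L$ is a contact point. Thus $k(z_L)\ge k_0(z_L)$ and $n(z_L)\le n_0(z_L)\le z_L+\Theta^+$. Convexity of $u$ makes $n-z$ non-increasing, so
\begin{equation}\label{eq:nz}
n\le z+\Theta^+ .
\end{equation}
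Now \eqref{eq:slope} and (A2) give $n\ell'\le(2n+\gamma h)/(n+h)\le\gamma$. This says that $\zeta$ is non-decreasing off the contact set. It equals $\zeta_0$ at interior contact points, so it is non-decreasing throughout. By the proof of Theorem~\ref{thm:posted}, a posted subsidy delivers $u$ with equality in \eqref{eq:reduced}. By (a), it is optimal among all voluntary outcomes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
In the benchmark market $a_t=\varphi\Lambda_tX_t$. With $D(\tau):=\E[\Lambda_\tau;\tau<\infty]$, we have
\[
g=\E[\Lambda_\tau X_\tau;\tau<\infty],\qquad\Theta=\theta D,\qquad \E\int_\tau^\infty j_t\diff t=(\omega-1)\,\wh\xi\,|\theta|D .
\]
In particular $\Theta^+=0$. The processes $\Lambda X^\alpha$ and $\Lambda X^{\alpha_-}$ are positive martingales starting at one. Optional sampling and H\"older's inequality give
\begin{equation}\label{eq:frontier}
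g^{\alpha/(\alpha-1)}\le D\le g^{\alpha_-/(\alpha_--1)} .
\end{equation}
For $y\ge1$, the time $\tau_y$ has $D=y^{-\alpha}$ and $g=y^{1-\alpha}$, and attains the lower bound. For $y\le1$, it has $D=y^{-\alpha_-}$ and $g=y^{1-\alpha_-}$, and attains the upper bound. For $g>0$ these are the only such times. Indeed, equality in H\"older's inequality forces $X_\tau$ to equal the constant $y=g/D$ on $\{\tau<\infty\}$. Then $\tau\ge\tau_y$, and equal coverage gives $\tau=\tau_y$.

Since $\theta<0$, laissez-faire uses the lower bound. By \eqref{eq:L}, $g_0$ maximises $\frac bq\zeta_0g-|\theta|g^{\alpha/(\alpha-1)}$. Hence $g_0=1$ exactly when $z\ge z^*$, and otherwise $g_0\in(0,1)$ solves
\begin{equation}\label{eq:N}
n_0=\mathcal N(g_0),\qquad\mathcal N(g):=n^*g^{1/(\alpha-1)}\,\frac{1-bg}{1-b}.
\end{equation}

Apply the construction \eqref{eq:flow} to the laissez-faire outcome, with $\iota=\Lambda$. It preserves $g$ and $T$, and moves $D$ from the lower to the upper bound in \eqref{eq:frontier}. This gives the stated $y$, and $m$ is $|\theta|$ times the rise in $D$. Finally, \eqref{eq:Q} gives $V_{\rm sc}=\chi(\beta(n-z)-\Sigma D)$, and $n$ is unchanged.
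\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
By (A3), $\mathcal N$ is strictly increasing, and
\[
\varepsilon:=\frac{\mathrm d\ell}{\mathrm d\log\mathcal N}=\frac{(\alpha-1)bg}{q(1-\alpha bg)}<\ol\varepsilon\qquad\text{for }g<1 .
\]
If $\omega<1$, then \eqref{eq:frontier} gives $C=(1-\omega)|\theta|g^{\alpha/(\alpha-1)}$, so that $\wh C'=(1-\omega)\mathcal N$ is increasing. If $\omega\ge1$, then $C=-(\omega-1)|\theta|g^{\alpha_-/(\alpha_--1)}$. The exponent lies in $(0,1)$, and $g=(1-\me^{-q\ell})/b$ is concave in $\ell$. In both cases (A1) holds.

Let $u$ be the profile from Theorem~\ref{thm:opt}. Step (c) of its proof gives $k\ge k_0(z_L)>1$ and $n\le z$. For $\omega\ne1$, the equality cases of \eqref{eq:frontier} determine the retrofit times, which proves uniqueness. Also $\zeta(1-b)\le n\le z$, so \eqref{eq:Q} gives $Q_t<0$ for $t\ge\tau$. We will use the following form of the hazard condition in (A3):
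\begin{equation}\label{eq:haz}
f'/f\ge-f/\ol F-\psi/z .
\end{equation}

\emph{Case (i).} Below $z^*$, equations \eqref{eq:nprime} and \eqref{eq:N} give $n_0\ell_0'=\varepsilon/(1+\varepsilon)$. Above $z^*$ we have $\ell_0'=0$. Hence $n_0'\ge1-2n_0\ell_0'\ge\psi$. As $n_0\le z$, the function $n_0/z^\psi$ is non-decreasing, and so is $n_0f/\ol F$.

Put $h:=\min(\omega n_0,\ol F/f)$ and $p:=fh/k_0$. Since $\omega\mathcal H\le1$, there is $z_3\ge z^*$ such that $h=\omega n_0$ below $z_3$ and $h=\ol F/f$ above it. Below $z^*$ we have $n_0-h=(1-\omega)\mathcal N$, and above $z^*$ we have $n_0-h\ge(1-\omega)n^*$. Thus \eqref{eq:foc} holds.

Let $\nu$ have an atom $p(z_L)$ at $z_L$ and density $p'+f/k_0$. The density vanishes above $z_3$. Below $z_3$, by \eqref{eq:haz},
\[
\frac{k_0}f\Big(p'+\frac f{k_0}\Big)=1+\omega\Big(n_0\frac{f'}f+1-2n_0\ell_0'\Big)\ge1-\omega\frac{n_0f}{\ol F}\ge0 .
\]
So $(u_0,\nu)$ solves \eqref{eq:s1}--\eqref{eq:s3}, and $u=u_0$.

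\emph{Case (ii): the outcome.} If $u=u_0$, then \eqref{eq:foc} would give $h=\omega n_0$ below $z^*$. Letting $z\uparrow z^*$ in $p(z)\le\int_z^{z_H}f/k$ would give $\omega\mathcal H\le1$. Hence $\{u>u_0\}$ is non-empty. Take one of its components. Its left end $z_1$ is a contact point, and $z_1<z^*$ because $u-u_0$ is non-increasing above $z^*$.

In the interior of the component, $0<h\le\ol F/f$, since $p$ is strictly decreasing there and $k$ is non-decreasing. Consider the initial part of the component on which $k<\ol k$, and write $\mathcal N=\mathcal N(g(z))$. There $n-h=(1-\omega)\mathcal N>0$. Equations \eqref{eq:ode} and \eqref{eq:haz}, with $n\le z$, give
\[
(\log\mathcal N)'=\frac{2+hf'/f}{W}\ge\frac{n-\psi h}{nW}>0,\qquad W:=n-h+\varepsilon(n+h).
\]
Using \eqref{eq:nprime} and $\varepsilon<\ol\varepsilon$, it follows that
\begin{equation}\label{eq:wedge}
\Big(\log\frac{\mathcal N}n\Big)'=(1+\varepsilon)(\log\mathcal N)'-\frac1n\ge\frac{h\big(1-\varepsilon-\psi(1+\varepsilon)\big)}{nW}>0 .
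\end{equation}
At $z_1$ we have $k\ge k_0$ and $u=u_0$, so $\mathcal N\ge n$. Hence $\mathcal N>n$ on the part considered. This implies $k>k_0$ there, since $k\le k_0$ would give $n>n_0\ge\mathcal N(g_0)\ge\mathcal N$. On the rest of the component, $k=\ol k\ge k_0$. Therefore $u-u_0$ is non-decreasing on the component, which must be $(z_1,z_H]$. The contact set is thus $[z_L,z_1]$.

If $z_1=z_L$, then (A3) gives $h(z_L)\ge1/(\ol kf(z_L))\ge z_L\ge n(z_L)$. This contradicts $n-h\ge(1-\omega)\mathcal N>0$. So $z_1>z_L$ and $k(z_1)=k_0(z_1)<\ol k$. Let $z_2\in(z_1,z^*]$ be the first point at which $k=\ol k$. By \eqref{eq:wedge} we have $n(z_2)<\mathcal N(1)=n^*<n(z^*)$, so $z_2<z^*$. The trigger levels are $y(z)=g(z)^{-1/(\alpha-1)}$.

\emph{Case (ii): the grant.} Extend the outcome to $z\in(0,z_L)$ by laissez-faire. Then $\zeta$ remains non-decreasing, and $y$ is a decreasing bijection from $(0,z_2]$ onto $[1,\infty)$. From $m=T+|\theta|D$, $T'=-n\ell'$ and $|\theta|D'=\mathcal N\ell'$, we obtain
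\[
M(y(z)):=\frac{m(z)}{D(z)}=\frac{|\theta|}{D(z)}\int_0^z\Big(1-\frac n{\mathcal N}\Big)\diff D .
\]
The integrand is zero up to $z_1$ and, by \eqref{eq:wedge}, strictly increasing on $[z_1,z_2]$. So $M$ is continuous, strictly decreasing on $[1,y(z_1)]$, and zero beyond. Moreover,
\begin{equation}\label{eq:M1}
M(1)\le|\theta|\big(1-n(z_2)/n^*\big)<|\theta| .
\end{equation}

Fix $z\le z_2$, and put $\lambda:=\frac bq\zeta(z)$ and $G:=T(z)+\lambda g(z)$. By \eqref{eq:L}, it suffices to show that every $\tau$ satisfies
\begin{equation}\label{eq:goal}
\E\Big[\Lambda_\tau\big(\lambda X_\tau+\theta+M(\max_{t\le\tau}X_t)\big);\tau<\infty\Big]\le G ,
\end{equation}
since $\tau_{y(z)}$ gives equality. Inequality \eqref{eq:super} says that $\lambda y+\theta+M(y)\le Gy^\alpha$ for all $y\ge1$. In particular $G\ge0$, and $G_1:=\lambda+\theta+M(1)\le G$. Next, by \eqref{eq:M1},
\[
\lambda\le\tfrac bq\zeta(z_2)=\frac{\alpha|\theta|}{\alpha-1}\,\frac{n(z_2)}{n^*}\le\frac{\alpha}{\alpha-1}\big(|\theta|-M(1)\big),
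\]
which means $\lambda\ge\alpha G_1$. For $y<1$, the quantity $\lambda y+\theta+M(1)=G_1+\lambda(y-1)$ is negative if $G_1\le0$. Otherwise it is at most $G_1(1+\alpha(y-1))\le Gy^\alpha$. As $M$ is non-increasing, the payoff in \eqref{eq:goal} is always at most $G\Lambda_\tau X_\tau^\alpha$, and optional sampling proves \eqref{eq:goal}.

For $z>z_2$, the value of $\lambda$ is larger and $\tau=0$ has maximal coverage, so it remains optimal. Finally, $S_t=\ol F(z)$ when the running maximum of $X$ equals $y(z)$ with $z\in[z_L,z_2]$. This gives the description of the grant in terms of $S_t$.

\emph{Case (iii).} Optimal times attain the upper bound in \eqref{eq:frontier}. Hence $y(z)=g(z)^{1/(1-\alpha_-)}\in(0,1]$, which is non-decreasing. The condition $\omega>1$ is equivalent to $\chi\Sigma/|\theta|>\xi$, so the scheme of Proposition~\ref{prop:free} is already strictly better than laissez-faire.
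\end{proof}

\end{document}
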